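# FINITELY MANY OBSTRUCTIONS TO SMALL FACETS OF THE 0/1 KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *height* of a 0/1 knapsack set is the largest right-hand side among the facets of its convex hull, each written with coprime integer coefficients. Height 1 means that the solitary item inequalities of Bhowmik and Jayaswal, with nonnegativity, describe the convex hull. We characterize height at most $r$ for every $r$. It holds if and only if every minimal cover has at most $r+1$ items and every restriction to at most $22r^3$ items has height at most $r$. Hence, for each fixed $r$, there are finitely many excluded minors, and the property can be recognized in polynomial time. We also prove that every 0/1 knapsack problem can be solved in time polynomial in the input size and $\kappa$, where $\kappa$ is the smaller of the height and the number of nontrivial facets. The convex hull of a knapsack set with $n$ items has an extended formulation of size $O(n^2\kappa)$, which can be constructed without knowing any facet.

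**Key words.** 0/1 knapsack, Knapsack polytope, Facets, Convex hull, Excluded minors, Extended formulations

**MSC codes.** 90C10, 90C27, 90C57

## 1. Introduction.

Let $N=\{1,\dots,n\}$ be a set of items with positive integer weights $a_i$, and let $b$ be an integer capacity. The 0/1 knapsack problem asks for the maximum of a linear function over the knapsack set $X=\{x\in\mathbb B^n:\sum_{i\in N}a_ix_i\le b\}$, or equivalently over the knapsack polytope $K=\operatorname{conv}(X)$. The facets of $K$ with 0/1 coefficients were determined by Balas [2], by Hammer, Johnson and Peled [12], and by Wolsey [23]. General facets are much less tractable. They are hard to recognize [6], several of the classical families are $\mathcal{NP}$-hard to separate [11], and some knapsack polytopes have no extended formulation of polynomial size [21].

It is therefore natural to ask when simple inequalities describe all of $K$. Complete descriptions are known for particular weight patterns [20, 22]; see the survey [14]. Laurent and Sassano [16] characterized the knapsack sets for which minimal cover inequalities and bounds suffice, a question taken up again in [4]. Bhowmik and Jayaswal [5] sorted facets by their right-hand side. They identified the facets with right-hand side 1 as the *solitary item inequalities* and showed that these describe the *2-graphic* knapsack sets. They also gave a *graphic* knapsack set that needs right-hand side 2, as a counterexample to Theorem 6.2 in [23].

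This raises the general question: for which knapsack sets do inequalities with right-hand side at most $r$ suffice? For $r=1$, they suffice exactly when all minimal covers have two items, because threshold graphs are perfect [7, 8]. For larger $r$, the size of the covers does not decide the question. A graphic knapsack set whose minimal covers have at most three items can need an exponentially large right-hand side (Example 3.10). We know of no earlier characterization or polynomial-time test for any $r\ge2$.

Our main result is that, for every $r$, a failure is always visible on few items. If some facet has right-hand side larger than $r$, then there is a minimal cover with more than $r+1$ items, or such a facet already occurs in a restriction to at most $22r^3$ items (Theorem 3.8). The bound depends neither on $n$ nor on the weights. For fixed $r$, it gives a finite list of excluded minors and a polynomial-time recognition algorithm. We bound the members of this list but do not enumerate them, and the exponent of the algorithm depends on $r$.

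Our second result shows that small facets always make a knapsack problem easy, and here no parameter has to be fixed. Let $\kappa$ be the smaller of the largest right-hand side of a facet and the number of nontrivial facets. The classical dynamic program has up to $b+1$ states per item. We prove that at most $n\kappa+1$ of them are inequivalent. A known decision diagram algorithm [1, 3] therefore runs in time polynomial in the input size and $\kappa$ (Theorem 4.4).

Section 2 defines the height and collects its basic properties. Section 3 bounds the size of a minimal obstruction, and subsection 3.1 derives the characterization and the recognition algorithm. Section 4 proves the bound on the number of states and deduces that random knapsack sets with large weights have large height.

## 2. Height of a knapsack set.

We assume throughout that $0<a_1\le\dots\le a_n\le b$, so that $K$ is full-dimensional. We identify sets of items with their incidence vectors. We write $v(S)=\sum_{i\in S}v_i$ and $[s]=\{1,\dots,s\}$, and we abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. A set $S$ is *feasible* if $a(S)\le b$, and it is a *cover* otherwise. The ordering of the weights gives the *exchange property*:

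$$T \text{ feasible},\quad j\in T,\quad i\notin T,\quad i<j\quad\Longrightarrow\quad T-j+i \text{ feasible}. \tag{2.1}$$

Every facet of $K$ other than $x_i\ge0$ is defined by a unique inequality $\pi x\le\pi_0$ in which $\pi_1,\dots,\pi_n$ are nonnegative integers with greatest common divisor 1. We call this inequality a *nontrivial facet*. As in [5], an upper bound $x_i\le1$ that defines a facet counts as nontrivial.

A feasible set $T$ with $\pi(T)=\pi_0$ is *tight*. A valid inequality with $\pi_0>0$ defines a facet if and only if its tight sets span $\mathbb R^N$. In particular, for a nontrivial facet, every item lies in a tight set, and $\pi_0$ is an integer with

$$\max_i\pi_i\le\pi_0\le n\max_i\pi_i. \tag{2.2}$$

**Definition 2.1** (Height). *The height $\rho(X)$ is the largest right-hand side of a nontrivial facet of $K$.*

**Example 2.2.** The set $X=\{x\in\mathbb B^5:x_1+x_2+2x_3+4x_4+4x_5\le5\}$ is the counterexample in [5]. Its nontrivial facets are $x_1\le1$, $x_2\le1$, $x_3+x_4+x_5\le1$ and $x_1+x_2+x_4+x_5\le2$. Hence $\rho(X)=2$.

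**Definition 2.3** (Minor, restriction). *Let $M\ne\emptyset$ and $S$ be disjoint subsets of $N$ such that $S+j$ is feasible for all $j\in M$. The knapsack set $\{x\in\mathbb B^M:\sum_{j\in M}a_jx_j\le b-a(S)\}$ is a minor of $X$. If $S=\emptyset$, it is the restriction $X|M$. A minor is proper if $M\neq N$.*

**Proposition 2.4.** *Every minor of $X$ has height at most $\rho(X)$.*

*Proof.* The convex hull of the minor is the face of $K$ on which the variables in $S$ equal 1 and those outside $M\cup S$ equal 0. Substitute these values into the nontrivial facets of $K$. Together with nonnegativity, the resulting inequalities describe the face. They are integral and have right-hand sides at most $\rho(X)$. A positive integer multiple of each nontrivial facet of the minor must occur among them. ∎

The next proposition is Padberg's sequential lifting [18].

**Proposition 2.5.** *For every minimal cover $C$, there is a nontrivial facet $\pi x\le|C|-1$ with $\pi_i=1$ for all $i\in C$.*

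*Proof.* The inequality $x(C)\le|C|-1$ is a facet for $X|C$, since the sets $C-i$ are linearly independent. Given a nontrivial facet $\pi x\le\pi_0$ for $X|M$ and an item $j\notin M$, put
$$\pi_j=\pi_0-\max\{\pi(S):S\subseteq M,\ S+j\text{ feasible}\}.$$
This is a nonnegative integer. The extended inequality is valid and has a tight set containing $j$, so it is a facet for $X|(M+j)$. Repeat until $M=N$. ∎

**Proposition 2.6.** *Let $c\in\mathbb R^N$, and let $F$ be the face of $K$ on which $cx$ is maximal. There are nontrivial facets $\sigma^lx\le\sigma^l_0$ for $l=1,\dots,m$, a set $Z\subseteq N$, and positive numbers $\lambda_l$ and $\nu_j$ such that*
$$c=\sum_{l=1}^m\lambda_l\sigma^l-\sum_{j\in Z}\nu_je_j,\qquad \sum_{l=1}^m\lambda_l\sigma_0^l=\max_{x\in K}cx,\qquad m+|Z|\le n-\dim F.$$

*Proof.* By linear programming duality, $c$ lies in the cone generated by the outer normals of the facets containing $F$. This cone has dimension $n-\dim F$. Carathéodory's theorem gives the first and third assertions. Evaluating the first at a point of $F$ gives the second. ∎

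We also need two consequences of (2.1). Exchange arguments of this kind are standard for regular independence systems [12, 19]. Given a nontrivial facet $\sigma x\le\sigma_0$, call an item $i$ *exceptional* if $\sigma_i>\sigma_j$ for some $j>i$. On the remaining items, $\sigma$ is nondecreasing.

**Proposition 2.7.** *A nontrivial facet $\sigma x\le\sigma_0$ with $\sigma_0\le r$ has at most $r^2$ exceptional items.*

*Proof.* The coefficient of an exceptional item lies in $\{1,\dots,r\}$. Fix a value $v$ that occurs, and let $i$ be the last exceptional item with $\sigma_i=v$. Choose $j>i$ with $\sigma_j<v$, and a tight set $T$ containing $j$. Every $i'\le i$ with $\sigma_{i'}=v$ belongs to $T$, since otherwise the feasible set $T-j+i'$ would violate the inequality. So at most $r/v\le r$ exceptional items have coefficient $v$. ∎

**Proposition 2.8.** *Suppose that every minimal cover has at most $r+1$ items. Let $T$ be an inclusion-wise maximal feasible set, and let $s\in N$. Then $[s]\subseteq T$, or $T$ has at most $r$ items in $\{s,\dots,n\}$.*

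*Proof.* Suppose that $T$ misses an item $p\le s$ and has at least $r+1$ items in $\{s,\dots,n\}$. By maximality, $T+p$ contains a minimal cover $C$, and $p\in C$. Since $|C-p|\le r$, some $j\in T\setminus C$ satisfies $j\ge s$, and hence $j>p$. The set $C-p+j\subseteq T$ is feasible. By (2.1), $C$ is then feasible, a contradiction. ∎

## 3. Critical knapsack set.

In this section, $r$ is a positive integer.

**Definition 3.1** ($r$-critical knapsack). *$X$ is $r$-critical if:*

*(i) $\rho(X)>r$;*

*(ii) every proper restriction of $X$ has height at most $r$;*

*(iii) every minimal cover has at most $r+1$ items.*

**Theorem 3.2.** *An $r$-critical knapsack set has at most $22r^3$ items.*

The idea is to fix a large facet and a basis of its tight sets, and to delete an item that lies in few members of the basis. What remains of the facet is a combination of few small facets. This limits the number of its distinct coefficients, while criticality limits how often a coefficient can repeat.

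*Proof.* Let $X$ be $r$-critical. Then $n\ge2$, since a knapsack set with one item has height 1. Fix a nontrivial facet $\pi x\le\pi_0$ with $\pi_0>r$. Throughout the proof, "tight" refers to this facet.

**Claim 3.3.** *For no item $j$ do the tight sets avoiding $j$ span $\mathbb R^{N-j}$. Moreover, $\pi_j>0$ for all $j$, so every tight set is a maximal feasible set.*

*Proof.* Suppose that the tight sets avoiding $j$ span $\mathbb R^{N-j}$. Then $\sum_{i\ne j}\pi_ix_i\le\pi_0$ defines a facet for $X|(N-j)$. Let $g$ be the greatest common divisor of the $\pi_i$ with $i\neq j$. A tight set avoiding $j$ shows that $g$ divides $\pi_0$. A tight set containing $j$ then shows that $g$ divides $\pi_j$. Hence $g=1$, and $\rho(X|(N-j))\ge\pi_0>r$, contrary to (ii).

If $\pi_j=0$, then $T-j$ is tight whenever $T$ is. These sets are the projections of a spanning set of $\mathbb R^N$, so they span $\mathbb R^{N-j}$, which we have just excluded. □

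**Claim 3.4.** *If $\pi$ is constant on $B\subseteq N$, then some tight set contains at least $|B|-1$ items of $B$.*

*Proof.* Suppose that every tight set misses at least two items of $B$. Let $j'<j$ be the last two items of $B$. By Claim 3.3, there is a nonzero $d\in\mathbb R^{N-j}$ with $d(T)=0$ for all tight sets $T$ avoiding $j$. Extend it to $\mathbb R^N$ by setting $d_j=d_{j'}$.

Let $T$ be a tight set containing $j$. If $j'\notin T$, then $T-j+j'$ is tight by (2.1), and $d(T)=d(T-j+j')=0$.

If $j'\in T$, choose distinct $u,u'\in B\setminus T$. Both precede $j'$. By (2.1), the sets
$$T_1=T-j+u,\qquad T_2=T-j+u',\qquad T_3=T-j-j'+u+u'$$
are tight, and they avoid $j$. Since $d_j=d_{j'}$, we get $d(T)=d(T_1)+d(T_2)-d(T_3)=0$.

Thus $d\neq0$ is orthogonal to all tight sets. This is impossible, because they span $\mathbb R^N$. □

Now fix a family $\mathcal T$ of $n$ linearly independent tight sets. Let $t$ be the largest index for which $[t]$ is feasible.

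**Claim 3.5.** *If some item lies in exactly $k$ members of $\mathcal T$, then*
$$t\le kr+1\qquad\text{and}\qquad n\le3kr^2+1.$$

*Proof.* Let $i$ be such an item, and let $\pi'$ be $\pi$ with coordinate $i$ removed. The $n-k$ members of $\mathcal T$ that avoid $i$ are affinely independent maximizers of $\pi'x$ over $X|(N-i)$. The optimal face therefore has dimension at least $n-k-1$. Apply Proposition 2.6 to $X|(N-i)$, which has $n-1$ items. We obtain

$$\pi'=\sum_{l=1}^m\lambda_l\sigma^l-\sum_{j\in Z}\nu_je_j,\qquad m+|Z|\le k, \tag{3.1}$$

where $\sigma^lx\le\sigma_0^l$ are nontrivial facets for $X|(N-i)$. By (ii), $\sigma_0^l\le r$ for all $l$.

For $j\ne i$, define the *profile* of $j$ as $(\sigma^1_j,\dots,\sigma^m_j)\in\{0,\dots,r\}^m$. No profile is zero, by (3.1) and $\pi_j>0$. Since $[t]-i$ is feasible,
$$t-1\le\sum_{l=1}^m\sigma^l([t]-i)\le mr\le kr.$$
This is the first inequality.

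Let $R$ consist of the items of $N-i$ that lie outside $Z$ and are exceptional for none of the $\sigma^l$. By Proposition 2.7,
$$n-1-|R|\le|Z|+mr^2\le kr^2.$$
Along $R$, every coordinate of the profile is nondecreasing. Distinct profiles in $R$ therefore have distinct coordinate sums. These sums lie in $\{1,\dots,mr\}$, so at most $kr$ profiles occur in $R$.

Let $B$ be the set of items of $R$ with one given profile. By (3.1), $\pi$ is constant on $B$. By Claim 3.4, some $|B|-1$ items of $B$ form a feasible set. Some $\sigma^l$ is at least 1 on all of $B$, so $|B|-1\le\sigma_0^l\le r$. Hence $|R|\le kr(r+1)\le2kr^2$, and $n-1\le3kr^2$. □

It remains to find an item that lies in few members of $\mathcal T$. By Claim 3.3 and (iii), Proposition 2.8 applies to every member of $\mathcal T$.

*Case 3.6.* $t\le n/2$.

No feasible set contains $[t+1]$. By Proposition 2.8, each of the $n$ members of $\mathcal T$ has at most $r$ items in $\{t+1,\dots,n\}$. There are at least $n/2$ such items, so one of them lies in at most $2r$ members. The second inequality of Claim 3.5 gives $n\le6r^3+1\le22r^3$.

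*Case 3.7.* $t\ge(n+1)/2$.

Put $q=4r^2$. We may assume that $n>q$. Let $s=n-q$ and $Q=\{s+1,\dots,n\}$. The sets containing $[s]$ lie in the linear span of $[s]$ and the unit vectors $e_j$, $j\in Q$. So at most $q+1$ members of $\mathcal T$ contain $[s]$. By Proposition 2.8, every other member has at most $r$ items in $Q$. Some item of $Q$ therefore lies in exactly $k$ members, where
$$k\le q+1+\frac{rn}{q}=4r^2+1+\frac n{4r}.$$
The first inequality of Claim 3.5 gives
$$\frac{n+1}2\le t\le4r^3+r+1+\frac n4.$$
Hence $n\le16r^3+4r+2\le22r^3$. ∎

### 3.1. Convex hull of a knapsack set of height at most $r$.

**Theorem 3.8.** *For every 0/1 knapsack set $X$ and every positive integer $r$, the following are equivalent:*

*(a) $\rho(X)\le r$; that is, $K$ is described by $x\ge0$ and inequalities with nonnegative integer coefficients and right-hand side at most $r$.*

*(b) Every minimal cover has at most $r+1$ items, and every restriction of $X$ to at most $22r^3$ items has height at most $r$.*

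*(c) Every minor of $X$ with at most $22r^3$ items has height at most $r$.*

*In particular, for each $r$, the knapsack sets of height at most $r$ are characterized by finitely many excluded minors, up to renaming the items.*

*Proof.* By Proposition 2.4, (a) implies (c).

Assume (c). Restrictions are minors, so the second condition in (b) holds. Suppose that a minimal cover $C$ has at least $r+2$ items. Choose $M\subseteq C$ with $|M|=r+2\le22r^3$, and put $S=C\setminus M$. The corresponding minor is $\{x\in\mathbb B^M:x(M)\le r+1\}$, which has height $r+1$. This contradicts (c), so (b) holds.

Assume (b), and suppose that $\rho(X)>r$. Choose an inclusion-wise minimal $M$ with $\rho(X|M)>r$. The minimal covers of $X|M$ are minimal covers of $X$, so $X|M$ is $r$-critical. By Theorem 3.2, $|M|\le22r^3$, contrary to (b). Hence (a) holds.

The last assertion follows because there are only finitely many sets of 0/1 vectors of length at most $22r^3$. ∎

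**Corollary 3.9.** *For each fixed $r$, one can decide from $a$ and $b$ in polynomial time whether $\rho(X)\le r$. If so, one can also list all facets of $K$ in polynomial time.*

*Proof.* We test condition (b). Its first part holds if and only if $E\cup[\min E]$ is feasible for every feasible set $E$ with $r+1$ items. Indeed, if the first part holds, apply Proposition 2.8 with $s=\min E$ to a maximal feasible set containing $E$. If it fails, the last $r+1$ items of a larger minimal cover form a set $E$ that fails the test.

The second part concerns $O(n^{22r^3})$ restrictions. For each of them, we list the feasible sets and compute a convex hull of bounded size.

Suppose that $\rho(X)\le r$. By Proposition 2.7, a nontrivial facet is specified by its right-hand side, at most $r^2$ exceptional items with their coefficients, and a nondecreasing sequence in $\{0,\dots,r\}$ on the other items. This leaves $O(n^{r^2+r})$ candidates. The validity of a candidate is a knapsack problem with profits at most $r$, which dynamic programming over profits solves in polynomial time. The valid candidates and $x\ge0$ describe $K$, and linear programming removes the redundant ones. ∎

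For $r=1$, the second condition in (b) follows from the first [7, 8]. The next example shows that this fails for every $r\ge2$. Following [5], call $X$ *graphic* if $a([t])\le b<a_t+a_{t+1}$ for some $t<n$.

**Example 3.10.** Let $m\ge2$ and $b=2^{m+1}$. Take light items $1,\dots,m+1$, where item $l$ has weight $2^{l-1}$, and heavy items $h_2,\dots,h_m$, where $h_l$ has weight $b-2^{l-1}$. This knapsack set has $n=2m$ items and is graphic with $t=m+1$. Its maximal feasible sets are
$$[m+1],\qquad\{h_l,l\},\qquad[l-1]+h_l\qquad(2\le l\le m).$$
Its minimal covers are pairs, or triples $\{h_l,l,j\}$ with $j<l$. Every maximal feasible set satisfies
$$x_1+\sum_{l=2}^m2^{l-2}x_l+\sum_{l=2}^m\left(2^{m-1}-2^{l-2}\right)x_{h_l}\le2^{m-1}$$
with equality, and so does $[m]$.

Suppose that $d$ is orthogonal to all these sets. Then $d_{m+1}=0$, and $d_l=d([l-1])$ for $2\le l\le m$. Hence $0=d([m])=2^{m-1}d_1$, which forces $d=0$. So the inequality is a facet, and $\rho(X)\ge2^{n/2-1}$, although no minimal cover has more than three items.

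It is also essential to bound the right-hand sides and not just the coefficients.

**Example 3.11.** Let $m\ge 2$, and let $X$ be defined by $x_1+\dots+x_{m+1}+my\le m$. Its minimal covers form a degenerate projective plane, a known obstruction to describing $K$ by cover inequalities (see [10]). The defining inequality is a facet.

A proper minor without $y$ is given by a cardinality constraint. A proper minor with $y$ is a restriction with at most $m$ unit items, and its convex hull is given by the bounds and the inequalities $x_j+y\le1$. So every proper minor has only facets with 0/1 coefficients. For every $\Delta\ge1$, the property that all facet coefficients are at most $\Delta$ therefore has infinitely many excluded minors.

*Remark 3.12.* The proof of Theorem 3.8 uses only that feasibility passes to subsets, that single items are feasible, and that (2.1) holds. The theorem therefore extends to any number of knapsack constraints whose weights are ordered in the same way, the setting of [10]. Without (2.1), it fails already for $r=1$. The stable set polytope of an odd cycle of length at least 5 has a facet with right-hand side larger than 1, while those of its proper induced subgraphs do not.

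## 4. Residual knapsack sets.

We now let the height be arbitrary. Let $f(X)$ be the number of nontrivial facets of $K$, and put
$$\kappa=\min\{\rho(X),f(X)\}.$$

**Definition 4.1** (Residual set). *Let $L\subseteq N$, and let $S\subseteq N\setminus L$ be feasible. The residual set of $S$ on $L$ is $X_L(S)=\{T\subseteq L:a(T)\le b-a(S)\}$. The number of distinct residual sets on $L$ is denoted by $w(L)$.*

The next proof is the fooling-set argument for the greater-than function in communication complexity [15]. A trade-off between the number of inequalities and the size of the coefficients in integer formulations was established for particular knapsack sets by Hojny [13].

**Proposition 4.2.** *Suppose that $X=\{x\in\mathbb B^n:\sigma^lx\le\sigma^l_0,\ l=1,\dots,m\}$, where all data are nonnegative integers. Then $w(L)\le1+\sum_l\sigma_0^l$ for every $L\subseteq N$.*

*Proof.* Put $w=w(L)$. The residual sets are ordered by the residual capacity, so we can list them as
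$$X_L(S_0)\supsetneq X_L(S_1)\supsetneq\dots\supsetneq X_L(S_{w-1}).$$
For $1\le s<w$, choose $T_s\in X_L(S_{s-1})\setminus X_L(S_s)$, and choose an inequality $l(s)$ violated by $S_s\cup T_s$. For $s'<s$, the set $S_{s'}\cup T_s$ is feasible. Since $S_s$ is also feasible,
$$0\le\sigma^{l(s)}(S_{s'})<\sigma^{l(s)}(S_s)\le\sigma_0^{l(s)}\qquad\text{for all }0\le s'<s.$$
Hence the $w-1$ pairs $(l(s),\sigma^{l(s)}(S_s))$ are distinct. Each has the form $(l,v)$ with an integer $1\le v\le\sigma_0^l$, and there are $\sum_l\sigma_0^l$ such pairs. ∎

The facets of $K$ may be too many or too large for this bound to be useful. However, a small part of them already determines $X$.

**Proposition 4.3.** *For every $L\subseteq N$, we have $w(L)\le n\kappa+1$.*

*Proof.* Apply Proposition 2.6 to the weight vector $c=a$. It gives $m\le n$ nontrivial facets. Every $x\ge0$ that satisfies them also satisfies
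$$ax\le\sum_l\lambda_l\sigma^lx\le\sum_l\lambda_l\sigma_0^l=\max_{y\in K}ay\le b.$$
So $X$ is the set of binary solutions of these $m$ facets, and Proposition 4.2 gives $w(L)\le n\rho(X)+1$.

Every infeasible binary point contains a minimal cover. By Proposition 2.5, it violates a nontrivial facet with right-hand side at most $n-1$. So $X$ is also the set of binary solutions of the nontrivial facets with right-hand side at most $n-1$. Proposition 4.2 now gives $w(L)\le(n-1)f(X)+1$. ∎

**Theorem 4.4.** *Every 0/1 knapsack polytope is a linear image of the unit flow polytope of an acyclic network with at most $2n(n\kappa+1)$ arcs. Given only $a$ and $b$, the network can be constructed with $O(n^2\kappa\log(n\kappa+1))$ arithmetic operations and comparisons on numbers of polynomial length. Within the same bound, one can maximize any given rational linear function over $X$ and compute $|X|$.*

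*Proof.* For $0\le j\le n$ and an integer $c$, let
$$F_j(c)=\{T\subseteq\{j+1,\dots,n\}:a(T)\le c\}.$$
The nodes at level $j$ are the residual sets on $\{j+1,\dots,n\}$, that is, the distinct families $F_j(b-a(S))$ with $S\subseteq[j]$ feasible. By Proposition 4.3, each level has at most $n\kappa+1$ nodes. Levels $0$ and $n$ have one node each, the source and the sink.

A node $F$ at level $j-1$ has a 0-arc to $\{T\in F:j\notin T\}$. It also has a 1-arc to $\{T-j:j\in T\in F\}$ if this family is nonempty. The paths from the source to the sink correspond bijectively to the feasible sets, and every unit flow is a convex combination of such paths. So $K$ is the image of the unit flow polytope when $x_j$ is defined as the total flow on the 1-arcs entering level $j$.

To construct the network, we use the interval method of [1, 3]. The set $I_j(c)=\{c'\in\mathbb Z:F_j(c')=F_j(c)\}$ is an interval of integers, and it identifies $F_j(c)$. We have $I_j(c)=(-\infty,-1]$ for $c<0$, and $I_n(c)=[0,\infty)$ for $c\ge0$. Splitting the sets according to whether they contain $j$ gives
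$$I_{j-1}(c)=I_j(c)\cap\bigl(a_j+I_j(c-a_j)\bigr).$$

Evaluate $I_0(b)$ by depth-first recursion, and store the intervals found at each level in a balanced search tree. A call returns at once if its capacity is negative or lies in a stored interval of its level. Each node is then expanded exactly once, and each expansion makes at most two calls, which identify its outgoing arcs. This gives the stated bound. All finite endpoints have absolute value at most $a(N)+1$.

A longest path and the number of paths are computed in one pass through the network. ∎

**Corollary 4.5.** *Suppose that $K$ has a description by inequalities with integer coefficients of absolute value at most $\Delta$. Then $K$ has an extended formulation of size $O(n^3\Delta)$. Optimization and separation over $K$, and counting the points of $X$, take time polynomial in the input size and $\Delta$. Neither the description nor $\Delta$ has to be known.*

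*Proof.* By (2.2), $\kappa\le\rho(X)\le n\Delta$. Apply Theorem 4.4. Separation is a linear program over the extended formulation. ∎

For example, suppose that $K$ is described by bounds, extended cover inequalities and $(1,k)$-configuration inequalities. Then $\rho(X)\le n$, so Theorem 4.4 gives a network with $O(n^3)$ arcs. Both families are $\mathcal{NP}$-hard to separate in general [11], but separation over $K$ is polynomial whenever they describe it.

Read in the opposite direction, Proposition 4.3 gives lower bounds. We use a theorem of Lueker [17], in the form stated in [9, Theorem 1]. There is a constant $C$ with the following property. If $0<\varepsilon<1/3$, and at least $C\log(1/\varepsilon)$ numbers are drawn independently and uniformly from $[-1,1]$, then with probability at least $1-\varepsilon$ every point of $[-1,1]$ is within $\varepsilon$ of one of their subset sums.

**Corollary 4.6.** *There is a constant $\gamma>0$ with the following property. Draw the $n$ weights independently and uniformly from $\{1,\dots,W\}$, and let $b=\lfloor nW/4\rfloor$. With probability $1-2^{-\Omega(n)}$, uniformly in $W$, both the height and the number of nontrivial facets are at least*
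$$\frac1{72n}\min\left\{2^{\gamma n},\frac Wn\right\}.$$

*Proof.* We may assume that $n$ is large. In this proof the items are left unsorted. Write $a_i=\lceil WU_i\rceil$, with the $U_i$ independent and uniform on $(0,1]$. Set aside two disjoint groups $G_1$ and $G_2$, each consisting of $p=\lfloor n/20\rfloor$ pairs of items.

For a pair $(i,i')$, the difference $U_i-U_{i'}$ has density at least $1/2$ on $[-1/2,1/2]$. Its distribution is therefore a mixture in which the uniform distribution on that interval has weight $1/2$. Apply Chernoff's bound to the number of pairs drawn from this component, and then apply Lueker's theorem with $\varepsilon=2^{-\gamma n}$ for a small constant $\gamma$. With probability $1-2^{-\Omega(n)}$, the subset sums of the differences in each group come within $\varepsilon$ of every point of $[-1/2,1/2]$.

Let $z_g=W\sum U_{i'}\in[0,pW]$, where the sum runs over the pairs of $G_g$. Put $\delta=\varepsilon W+n$. Taking one item from each pair, we see that the weights of subsets of $G_g$ come within $\delta$ of every point of $[z_g-W/2,z_g+W/2]$.

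At least $4n/5$ items lie outside the two groups. By Hoeffding's inequality, their total weight exceeds $b$ with probability $1-2^{-\Omega(n)}$. We have $0\le b-z_1-z_2\le b$, and each weight is at most $W$. Adding these items one at a time therefore yields a set $S_0$ with $|b-z_1-z_2-a(S_0)|\le W/2$.

It follows that there is an interval of length $W/2$ in which every point is within $\delta$ of both

- a residual capacity $b-a(S_0\cup S)$ with $S\subseteq G_1$, and
- a weight $a(T)$ with $T\subseteq G_2$.

Cut consecutive pieces of length $3\delta$ from this interval. The interior of each piece contains a number of each kind. Choose one residual capacity from each even-numbered piece. These capacities are positive, and any two are separated by the weight of a subset of $G_2$. Hence $w(G_2)\ge\lfloor W/(12\delta)\rfloor$. By Proposition 4.3,
$$3n\kappa\ge n\kappa+2\ge\frac W{12\delta}\ge\frac1{24}\min\left\{2^{\gamma n},\frac Wn\right\}.\qquad∎$$
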